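# Optimal Mistake Bounds for Online Multitask Relative Similarity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online multi-task relative similarity learning, $K$ similarity functions on $\mathbb R^d$ are learned together from a stream of triplets. The mistake bounds known to benefit from task relatedness measure it in the raw feature coordinates. They therefore grow polynomially with the condition number $\kappa$ of the target metrics, which is large exactly when the raw geometry is a poor guide. Cutting-plane methods depend only on $\log\kappa$, but they pay for all $Kd^2$ parameters. We show that neither cost is necessary. Every family of $K$ metrics has a coordinate-free *effective number of tasks* $\lambda\in[1,K]$. If the two distances in each triplet differ by a factor of at least about $1+\gamma$, a deterministic polynomial-time algorithm makes
$$O\big(\lambda\, d\,\log(1+\kappa)/\gamma^2\big)$$
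mistakes in total, however large $K$ is. We prove a matching lower bound for $\gamma\ge d^{-1/2}$. The upper bound extends to arbitrary task relationship matrices, to active learning, and to bounded random label noise.

## 1 Introduction

Relative similarity learning infers a similarity function from statements of the form "$x$ is closer to $x^1$ than to $x^2$". Often many such functions are needed, one for each user or retrieval task. Hao et al. [2017] formulated this as an online problem. They proposed the OMTRSL algorithm, which shares each update among the tasks through a relationship matrix, together with an active variant. Behind their work lies a quantitative question: *how many mistakes does it cost to learn $K$ related similarity functions?*

The available answers have two weaknesses. Bounds of the OMTRSL type use the Frobenius norms of the target matrices and of their deviations from the mean. These norms presuppose that the Euclidean geometry of the features is roughly right, although that geometry is what we set out to replace. A linear change of coordinates preserves every label and can make such a bound arbitrarily large. Cutting-plane methods are almost insensitive to coordinates, but their standard bounds count every parameter of every task.

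It is not obvious that both weaknesses can be removed together. The tasks are close to one another only in an unknown geometry. That geometry has order $d^2$ parameters, so a learner with order $d$ mistakes cannot afford to identify it first.

This paper determines the answer up to a constant factor. Suppose that the metrics have eigenvalues in $[1,\kappa]$ and at most $\lambda$ effective tasks, and that the triplets have relative margin $\gamma$ (Section 3.1). Table 1 compares the resulting bounds.

**Table 1:** Total number of mistakes. The first two rows apply known results to the linearized, normalized examples.

| Method | Mistakes |
|---|---|
| Multi-task Perceptron or Passive-Aggressive [Cavallanti et al., 2010; Hao et al., 2017] | $O(\lambda d\,\kappa^2/\gamma^2)$ |
| Cutting planes for each task [Maass and Turán, 1994] | $O(Kd^2\log(\kappa/\gamma))$ |
| **This paper** | $O(\lambda d\log(1+\kappa)/\gamma^2)$ |
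| **Any algorithm**, for $d^{-1/2}\le\gamma\le 1/5$ and $\kappa$ above a constant | $\Omega(\lambda d\log\kappa/\gamma^2)$ |

Thus $K$ related tasks cost as much as $\lambda$ unrelated ones. No rank or sparsity assumption is made, and the order of the tasks is adversarial.

Section 2 discusses earlier work. Section 3 presents the algorithm and states the theorems, and Section 4 proves them. Section 5 concludes.

## 2 Related Work

Our results draw on online multi-task learning and on similarity learning. We take these in turn and identify the ideas we borrow.

### 2.1 Online Multi-task Learning

Cavallanti et al. [2010] introduced Perceptron algorithms driven by a task relationship matrix, and Hao et al. [2017] carried the construction over to triplets. We use the same tensor-product encoding of tasks and instances. Cesa-Bianchi et al. [2022] extended the approach to mirror descent. In all these results, the variance of the tasks is measured in a norm fixed in advance. Kim [2026] removes eigenvalue lower bounds from multi-task linear regression, which is a batch problem with real-valued responses.

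Our query rule is due to Cesa-Bianchi et al. [2006]. Our noise-tolerant update adapts the leaky and reweighted Perceptron updates of [Bylander, 1994; Chen et al., 2020; Chandrasekaran et al., 2024].

### 2.2 Similarity Learning

Online learners with norm-based guarantees include those of [Shalev-Shwartz et al., 2004; Chechik et al., 2010]. Parameswaran and Weinberger [2010] learn shared and task-specific metrics offline. The LogDet divergence was used for metric learning in [Davis et al., 2007; Jain et al., 2008]. Log-determinant and entropic regularizers give sharp bounds for matrix prediction [Christiano, 2014; Herbster et al., 2020; Liu et al., 2020]. Those bounds involve the trace of the target in a prescribed geometry, so here they are polynomial in $\kappa$.

The relative margin goes back at least to Sato and Yamada [1995]. Alon et al. [2024] show that $\tilde O(n/\gamma^2)$ i.i.d. triplets with such a margin suffice to learn one Euclidean metric on $n$ items. Their result is statistical and concerns a single task.

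Playing a determinant against a trace is familiar from rescaled and second-order Perceptrons [Dunagan and Vempala, 2008; Cesa-Bianchi et al., 2005]. Our rule for pooling the tasks is a fixed-point iteration reminiscent of Tyler's [1987] scatter estimator, built from the parallel sum of Anderson and Duffin [1969]. To our knowledge, no earlier efficient algorithm for this problem has a bound that is both polylogarithmic in $\kappa$ and sublinear in $K$.

## 3 Scale-Free Multi-Task Relative Similarity Learning (SMTRSL)

### 3.1 Problem Setting

We write $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$ and use $\preceq$ for the positive semi-definite (PSD) order. Task $k\in[K]$ has an unknown linear embedding $L_k:\mathbb R^d\to\mathbb R^m$, where $m$ is arbitrary. Its metric is $M^k=L_k^\top L_k$, and $\|u\|_k=\|L_ku\|$.

In round $t$ the learner receives a triplet $(x_t,x_t^1,x_t^2)$ and a task $k_t$. It predicts $\hat y_t\in\{\pm1\}$ and then sees $y_t$, where $y_t=+1$ says that $x_t$ is closer to $x_t^1$. Let $m_t=\mathbf 1[\hat y_t\ne y_t]$. Put $u_t=x_t-x_t^1$ and $v_t=x_t-x_t^2$, which we assume are not both zero. For $\gamma\in(0,1]$, define
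$$\rho_t=\frac{\|v_t\|_{k_t}^2-\|u_t\|_{k_t}^2}{\|v_t\|_{k_t}^2+\|u_t\|_{k_t}^2},\qquad \ell_t=[\gamma-y_t\rho_t]_+ .$$
The stream has *relative margin* $\gamma$ if every $\ell_t$ is zero. Equivalently, the labels are correct and the two distances always differ by a factor of at least $\sqrt{(1+\gamma)/(1-\gamma)}$.

Our upper bounds hold for arbitrary pairs $(u_t,v_t)$, so they also cover the bilinear similarities $S^k(x,x')=x^\top U_k^\top V_kx'$ of [Hao et al., 2017], symmetric or not. Take $L_k=[U_k\ V_k]$ on $\mathbb R^{2d}$, $z=x^1-x^2$, $u=(x,-z)$ and $v=(x,z)$. Then
$$\rho=\frac{2\,\big(S^k(x,x^1)-S^k(x,x^2)\big)}{\|U_kx\|^2+\|V_kz\|^2}.$$

We measure the spread of the tasks against their own common geometry.

**Definition 1.** Metrics $M^1,\dots,M^K$ have *at most $\lambda$ effective tasks* if they admit embeddings $L_1,\dots,L_K$ and a reference embedding $L_0$ such that
$$\sum_{k=1}^K\|L_ku-L_0u\|^2\le(\lambda-1)\,\|L_0u\|^2\qquad\text{for all }u\in\mathbb R^d. \tag{1}$$

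This condition is invariant under invertible linear changes of the features. Identical tasks have $\lambda=1$. Every family has $\lambda\le K$, since we may place the embeddings in orthogonal subspaces and take $L_0=\sum_kL_k$.

The value $\lambda$ can be small even when all tasks differ sharply. Let $K=d$, let $L_0$ be invertible, and let $L_k=(I-(1-\epsilon)z_kz_k^\top)L_0$ for an unknown orthonormal basis $z_1,\dots,z_d$ and a small $\epsilon>0$. Each task nearly ignores a direction that all the others use, yet $\lambda\le2$.

To handle other kinds of relatedness, let $A\succ0$ be a $K\times K$ relationship matrix, scaled so that $(A^{-1})_{kk}\le1$ for all $k$. The *energy* of the embeddings is the PSD matrix $\mathcal E=\sum_{i,j}A_{ij}L_i^\top L_j$.

**Definition 2.** Let $\mu\ge1$. The tasks are *$(\mu,\kappa)$-related under $A$* if $M^k\succeq I$ for all $k$ and there are PSD matrices $N,\Delta_1,\dots,\Delta_K$ with
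$$N\preceq M^k+\Delta_k\ \ (k\in[K]),\qquad \mathcal E+\sum_k\Delta_k\preceq\mu N,\qquad \operatorname{tr}N\le\kappa d. \tag{2}$$

Here $N$ is a common geometry, unknown to the learner, and $\Delta_k$ covers the part of it that task $k$ ignores. One matrix serves for all families in Definition 1:
$$A_\star=2(I+\mathbf 1\mathbf 1^\top)^{-1}.$$
Up to scale, this is the relationship matrix of [Hao et al., 2017] with their parameter $b$ set to $K$.

**Proposition 1.** *If $I\preceq M^k\preceq\kappa I$ for all $k$ and there are at most $\lambda$ effective tasks, then the tasks are $(12\lambda,2\kappa)$-related under $A_\star$.*

### 3.2 Proposed Method

Fix vectors $a_1,\dots,a_K\in\mathbb R^n$ with Gram matrix $A^{-1}$, so that $\|a_k\|\le1$. The learner stores a shared $d\times d$ matrix $P\succ0$, a $d\times d$ matrix $Y_k\succeq0$ for each task, and a symmetric $nd\times nd$ matrix $Z$. From these it forms
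$$C=I_n\otimes P+\sum_ka_ka_k^\top\otimes Y_k,\qquad B=C+Z,\qquad G=B^{-1}-C^{-1}.$$
The matrix $Z$ accumulates the labeled updates, and $C$ is the geometry in which they are measured. The hypothesis is $G$. As in OMTRSL, it is never projected onto the PSD cone.

In round $t$, write $k=k_t$, $\hat u=a_k\otimes u_t$ and $\hat v=a_k\otimes v_t$. Using the current state, compute
$$s_t=u_t^\top(P+Y_k)^{-1}u_t+v_t^\top(P+Y_k)^{-1}v_t,\qquad n_t=s_t+\hat u^\top B^{-1}\hat u+\hat v^\top B^{-1}\hat v,$$
$$F_t=\frac{\hat v\hat v^\top-\hat u\hat u^\top}{n_t},\qquad H_t=\frac{\hat v\hat v^\top+\hat u\hat u^\top}{n_t},\qquad p_t=\langle G,F_t\rangle. \tag{3}$$

A mistake enlarges $Y_k$ along $u_t$ and $v_t$. Informally, $Y_k$ records directions that are short for task $k$. We want to pass this information to the other tasks, but a direction may be short for one task alone. We therefore cap the contribution of each task by means of the *parallel sum* $Y:P=P-P(P+Y)^{-1}P$, and define
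$$\mathcal T(P)=I+\frac1{2\mu}\sum_{k=1}^K\,Y_k:P. \tag{4}$$

> **Algorithm 1** SMTRSL
>
> **Input:** $A$, $\mu\ge1$, $\gamma\in(0,1]$
> **Initialize:** $P=I$, $Z=0$, and $Y_k=0$ for all $k$
> **for** $t=1,\dots,T$:
> 1. Compute (3) and predict $\hat y_t=\operatorname{sign}(p_t)$, with $\operatorname{sign}(0)=1$.
> 2. Receive $y_t$. If $y_t\neq\hat y_t$, call $\mathrm{Step}\big(\frac{\gamma}{16}(\frac\gamma2H_t-y_tF_t),\ \frac{\gamma^2}{64}\big)$.
>
> **Procedure** $\mathrm{Step}(E_t,\beta_t)$:
> 1. $Z\leftarrow Z+E_t$.
> 2. $Y_{k_t}\leftarrow Y_{k_t}+\beta_t(u_tu_t^\top+v_tv_t^\top)/n_t$.
> 3. **while** $\mathcal T(P)\not\preceq2P$ **do** $P\leftarrow\mathcal T(P)$.

We count exact arithmetic operations. For $A_\star$, take $a_k=(e_0+e_k)/\sqrt2\in\mathbb R^{K+1}$. The only nonzero $d\times d$ blocks of $B$ and $C$ then lie on the diagonal and in row and column $0$. Their Schur complements at block $(0,0)$ are sums with one term per task, and so is $\mathcal T(P)$. Keeping the relevant inverses takes $O(Kd^2)$ memory. A prediction costs $O(d^2)$, and a step costs $O(d^3)$ plus $O(Kd^3)$ for each pass through the loop. For $(\mu,\kappa)$-related tasks and relative margin $\gamma$, the whole run has at most $d\log_2(1+\kappa)$ passes (Section 4).

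### 3.3 Active and Noise-Tolerant Extensions

**SMTRSL-Active** has a parameter $\delta>0$. It requests $y_t$ with probability $\delta/(\delta+|p_t|)$, and it runs line 2 of the main loop only when the label is requested.

**SMTRSL-Noisy** is given a noise bound $\nu<1/2$ and an accuracy $\varepsilon\in(0,1-2\nu]$. Put $\omega=1-2\nu-\varepsilon$ and $\tau=\varepsilon\gamma^2/64$. In every round it calls Step with
$$E_t=c_t(\omega\hat y_t-y_t)\Big(F_t+\frac\gamma2\hat y_tH_t\Big),\qquad \beta_t=\frac{\varepsilon\gamma c_t}4,\qquad\text{where } c_t=\frac{\tau}{|p_t|+\gamma/2}. \tag{5}$$

### 3.4 Theoretical Analysis

We have not optimized the constants.

**Theorem 1.** *For every sequence of examples and every family of tasks that is $(\mu,\kappa)$-related under $A$, SMTRSL satisfies*
$$\sum_{t=1}^Tm_t\le\mathcal B:=\frac{9216\,\mu d}{\gamma^2}\Big[\ln(1+\kappa)+\frac\gamma8\sum_{t=1}^T\ell_t\Big].$$
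*In particular, suppose that $I\preceq M^k\preceq\kappa I$, that there are at most $\lambda$ effective tasks, and that the stream has relative margin $\gamma$. Then SMTRSL with $A=A_\star$ and $\mu=12\lambda$ makes $O(\lambda d\ln(1+\kappa)/\gamma^2)$ mistakes.*

**Remark (singular metrics).** Suppose only that $M^k\preceq I$ and that $\|u_t\|_{k_t}^2+\|v_t\|_{k_t}^2\ge\epsilon(\|u_t\|^2+\|v_t\|^2)$ for all $t$. Append the rows $\sqrt{\gamma\epsilon/4}\,I$ to $L_0,\dots,L_K$. This preserves (1) and turns margin $\gamma$ into margin at least $\gamma/2$. After rescaling, the theorem applies with $\kappa=1+4/(\gamma\epsilon)$.

**Remark (unknown parameters).** If $\lambda$ and $\gamma$ are unknown, we can run copies on a dyadic grid with $\lambda\le K$ and $\gamma\ge1/T$ and combine them by Weighted Majority [Littlestone and Warmuth, 1994]. This costs a constant factor and $O(\log\log(KT))$ further mistakes.

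**Theorem 2.** *In the setting of Theorem 1, for every fixed sequence of examples, SMTRSL-Active satisfies*
$$\mathbb E\sum_{t=1}^Tm_t\le\max\Big(1,\frac{\gamma}{4\delta}\Big)\,\mathcal B.$$

**Remark.** With $\delta=\gamma/4$, skipping labels costs nothing in the bound. The expected number of requests is $\sum_t\mathbb E[\delta/(\delta+|p_t|)]$. It depends on the stream, and we claim no worst-case saving.

The loss term in Theorem 1 carries a factor $\mu d$, so only a small fraction of adversarially wrong labels is tolerated. Random errors can be much more frequent.

**Theorem 3.** *Fix tasks that are $(\mu,\kappa)$-related under $A$. Suppose that $|\rho_t|\ge\gamma$ for all $t$. Suppose also that, given the past and the current example, $y_t\ne\operatorname{sign}(\rho_t)$ has probability at most $\nu$. Then SMTRSL-Noisy satisfies*
$$\mathbb E\sum_{t=1}^Tm_t\le(\nu+\varepsilon)T+\frac{9216\,\mu d\ln(1+\kappa)}{\varepsilon^2\gamma^2}.$$

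Finally, the bound in terms of effective tasks cannot be improved, even with unlimited computation.

**Theorem 4.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $d\ge2$, $1\le\lambda\le K$, $0<\gamma\le1/5$ and $\kappa\ge\kappa_0$. For every randomized learner there are metrics $I\preceq M^k\preceq\kappa I$ with at most $\lambda$ effective tasks, and a triplet stream with relative margin $\gamma$, on which the expected number of mistakes is at least*
$$c\,\lambda\,d\,\min(\gamma^{-2},d)\,\ln\kappa .$$

## 4 Proofs

### 4.1 Proof of Proposition 1

Since $A_\star=2(I-\mathbf 1\mathbf 1^\top/(K+1))$, we have
$$u^\top\mathcal Eu=2\min_{\phi}\Big(\|\phi\|^2+\sum_k\|L_ku-\phi\|^2\Big). \tag{6}$$

Suppose first that $\lambda-1\le K/4$. Take $N=\frac12L_0^\top L_0$ and $\Delta_k=(L_k-L_0)^\top(L_k-L_0)$. Then $N\preceq M^k+\Delta_k$. By (1), and by (6) with $\phi=L_0u$, we have $\sum_k\Delta_k\preceq2\lambda N$ and $\mathcal E\preceq4\lambda N$. For each $u$, (1) also gives a task with $\|L_ku-L_0u\|\le\frac12\|L_0u\|$. For this task $\|L_0u\|\le2\|L_ku\|$, and therefore $N\preceq2\kappa I$.

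Otherwise $K<4\lambda$. Take $N=\Delta_k=\kappa I$. Then (6) with $\phi=0$ gives $\mathcal E+\sum_k\Delta_k\preceq3K\kappa I\preceq12\lambda N$. ∎

### 4.2 Three Lemmas

All three algorithms take steps of the form
$$E_t=\alpha_tF_t+\alpha_t'H_t,\qquad |\alpha_t|+|\alpha_t'|\le\tfrac12,\qquad0\le\beta_t\le1,$$
where a round without a step has $\alpha_t=\alpha_t'=\beta_t=0$. The lemmas hold for any run of this form. Let $G_t$ be the hypothesis used in round $t$, and put
$$\theta_t=\frac{s_t}{n_t}\in(0,1],\qquad r=\frac1{2\mu d}\sum_k\operatorname{tr}Y_k,$$
with $r$ evaluated at the end of the run.

Lemma 1 bounds $\sum_t\beta_t\theta_t$ in terms of $\ln(1+r)$. Lemma 2 will let us charge mistakes to the $\theta_t$. Lemma 3 bounds $r$, and it is the only one that involves the target metrics.

We use the variational formula
$$x^\top(Y:P)x=\min_z\big[z^\top Yz+(x-z)^\top P(x-z)\big].$$
It shows that $Y:P$ is monotone in both arguments and that
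$$0\preceq Y:P\preceq Y,\qquad Y:P\preceq P,\qquad Y:(3P)\preceq3\,(Y:P). \tag{7}$$

**Lemma 1.** *The matrix $P$ never decreases, and $I\preceq P\preceq\mathcal T(P)\preceq2P$ between rounds. The loop makes at most $d\log_2(1+r)$ passes in total. Moreover,*
$$\sum_t\beta_t\theta_t\le36\,\mu d\ln(1+r).$$

*Proof.* We first show that $P\preceq\mathcal T(P)\preceq3P$ at all times. Initially $P=\mathcal T(P)=I$. Before a step, $\mathcal T(P)\preceq2P$. Enlarging one $Y_k$ increases $\mathcal T(P)$, and by (7) the increase is at most $P/(2\mu)\preceq P$. A pass replaces $P$ by $P'=\mathcal T(P)$, where $P\preceq P'\preceq3P$. Monotonicity and (7) then give
$$P'=\mathcal T(P)\preceq\mathcal T(P')\preceq\mathcal T(3P)\preceq3P'.$$

Next, $P\preceq\mathcal T(P)\preceq I+\sum_kY_k/(2\mu)$. Each pass at least doubles $\det P$, so the loop terminates. By the AM–GM inequality, the final $P$ satisfies
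$$\ln\det P\le d\ln(1+r). \tag{8}$$
This also bounds the number of passes.

For the last claim, consider the potential
$$U=\sum_k\big[\ln\det(P+Y_k)-\ln\det P\big],$$
which is initially zero.

*Effect of enlarging $Y_k$.* For $X\succeq0$ we have $\det(I+X)\ge1+\operatorname{tr}X$. So line 2 of Step increases $U$ by at least $\ln(1+\beta_t\theta_t)\ge\beta_t\theta_t/2$.

*Effect of a pass.* The function $U$ is convex in $P$. Indeed, the second derivative of its $k$-th term in a symmetric direction $X$ is
$$\operatorname{tr}\big[(P^{-1}X)^2\big]-\operatorname{tr}\big[((P+Y_k)^{-1}X)^2\big],$$
which is nonnegative because $P^{-1}\succeq(P+Y_k)^{-1}\succ0$. Its gradient is
$$\sum_k\big[(P+Y_k)^{-1}-P^{-1}\big]=-2\mu\,P^{-1}(\mathcal T(P)-I)P^{-1}.$$
Let $\Omega=P^{-1/2}\mathcal T(P)P^{-1/2}$, so that $I\preceq\Omega\preceq3I$. By convexity, and since $\mathcal T(P)-P\succeq0$, a pass decreases $U$ by at most
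$$2\mu\operatorname{tr}\big[\Omega(\Omega-I)\big]\le6\mu\operatorname{tr}(\Omega-I)\le12\mu\ln\det\Omega .$$
The last inequality uses $x-1\le2\ln x$ on $[1,3]$. The terms $\ln\det\Omega$ telescope, so by (8) all passes together decrease $U$ by at most $12\mu d\ln(1+r)$.

*The final value.* Let $\xi_i\ge0$ range over the eigenvalues of all the matrices $P^{-1}Y_k$ at the end of the run. Then $U=\sum_i\ln(1+\xi_i)$. Since $P\succeq I$, we have $\sum_i\xi_i\le2\mu dr$. Since $\mathcal T(P)\preceq2P$,
$$\sum_i\frac{\xi_i}{1+\xi_i}=\sum_k\operatorname{tr}\big[P^{-1}(Y_k:P)\big]=2\mu\operatorname{tr}\big[P^{-1}(\mathcal T(P)-I)\big]\le4\mu d .$$
This is the step that removes the dependence on $K$. For $\xi\ge0$, two applications of $\ln x\le x-1$ give
$$\ln(1+\xi)\le\frac{\xi}{1+\xi}\big(1+\ln(1+\xi)\big)\le\frac{\xi}{1+\xi}\ln(1+r)+\frac{\xi}{1+r}.$$
Hence $U\le4\mu d\ln(1+r)+2\mu d\frac r{1+r}\le6\mu d\ln(1+r)$.

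The three estimates together give $\frac12\sum_t\beta_t\theta_t\le18\mu d\ln(1+r)$. ∎

**Lemma 2.** *The matrix $B$ remains positive definite. In every round, $H_t\preceq B$ and $1-2\theta_t\le\langle G_t,H_t\rangle\le1$. Moreover,*
$$\sum_t\langle G_t,E_t\rangle\le\sum_t(|\alpha_t|+|\alpha'_t|)^2 .$$

*Proof.* Assume inductively that $B\succ0$ at the start of round $t$. By definition, $\langle B^{-1},H_t\rangle=1-\theta_t\le1$, so $H_t\preceq B$.

Since $\|a_k\|\le1$, we have $C\succeq a_ka_k^\top\otimes(P+Y_k)$. Also $uu^\top\preceq\big(u^\top(P+Y_k)^{-1}u\big)(P+Y_k)$ for every $u$. Tensoring with $a_ka_k^\top$ gives $\hat u\hat u^\top\preceq\big(u_t^\top(P+Y_k)^{-1}u_t\big)\,C$, that is,
$$\hat u^\top C^{-1}\hat u\le u_t^\top(P+Y_k)^{-1}u_t .$$
The same holds for $\hat v$. Thus $0\le\langle C^{-1},H_t\rangle\le\theta_t$, and the bounds on $\langle G_t,H_t\rangle$ follow.

Now consider the LogDet divergence
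$$D=\operatorname{tr}(C^{-1}B)-\ln\det(C^{-1}B)-nd .$$
It equals twice the Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(0,B)\,\|\,\mathcal N(0,C))$. It is therefore nonnegative, and it is initially zero.

Line 1 of Step adds $E_t$ to $B$ and leaves $C$ unchanged. Put $X=B^{-1/2}E_tB^{-1/2}$. Since $\langle B^{-1},H_t\rangle\le1$, the triangle inequality gives $\|X\|_F\le|\alpha_t|+|\alpha'_t|\le\frac12$. So $B+E_t\succ0$. As $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, the change in $D$ is
$$\langle C^{-1},E_t\rangle-\ln\det(I+X)\le-\langle G_t,E_t\rangle+(|\alpha_t|+|\alpha'_t|)^2 .$$

Lines 2 and 3 add one and the same PSD matrix to $B$ and to $C$, because $P$ never decreases. This amounts to adding independent Gaussian noise with the same law under both distributions. By the data-processing inequality, $D$ does not increase. Summing over the rounds and using $D\ge0$ completes the proof. ∎

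For the third lemma, fix tasks that are $(\mu,\kappa)$-related under $A$. Let $\mathbf a=[a_1\cdots a_K]$, so that $\mathbf a^\top\mathbf a=A^{-1}$. Define
$$\Psi=[L_1\cdots L_K]\,(A\mathbf a^\top\otimes I_d),\qquad G^*=\Psi^\top\Psi\succeq0 .$$
Then $\Psi(a_k\otimes u)=L_ku$. Since also $A\mathbf a^\top\mathbf aA=A$, every symmetric $X$ satisfies
$$\langle G^*,a_ka_k^\top\otimes X\rangle=\langle M^k,X\rangle,\qquad\langle G^*,I_n\otimes X\rangle=\langle\mathcal E,X\rangle. \tag{9}$$
In particular, $\langle G^*,F_t\rangle=\rho_t\langle G^*,H_t\rangle$. Put
$$\Xi_t=\sum_{i\le t}\langle G^*,E_i+2\beta_iH_i\rangle,\qquad\Gamma_t=2\mu\operatorname{tr}N+2\,\Xi_t .$$
Note that $\Gamma_0\le2\mu d\kappa$.

**Lemma 3.** *We have $r\le\Gamma_T/(2\mu d)$, and $0\le\langle G^*,H_t\rangle\le\Gamma_{t-1}$ for every $t$.*

*Proof.* Consider the state after round $t\ge0$, and let $W=\sum_k\langle M^k,Y_k\rangle$. By (9), $W=\sum_{i\le t}\beta_i\langle G^*,H_i\rangle$, so $\langle G^*,Z\rangle=\Xi_t-2W$. Again by (9), $\langle G^*,C\rangle=\langle\mathcal E,P\rangle+W$. Adding these identities gives
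$$W+\langle G^*,B\rangle=\langle\mathcal E,P\rangle+\Xi_t . \tag{10}$$
Both terms on the left are nonnegative.

The parallel sum lies below both of its arguments, so (2) gives
$$\langle N,Y_k:P\rangle\le\langle M^k+\Delta_k,\,Y_k:P\rangle\le\langle M^k,Y_k\rangle+\langle\Delta_k,P\rangle .$$
We now use $P\preceq\mathcal T(P)$, then (10), then (2):
$$\begin{aligned}
2\mu\langle N,P\rangle&\le2\mu\operatorname{tr}N+W+\Big\langle\sum_k\Delta_k,P\Big\rangle\\
&\le2\mu\operatorname{tr}N+\Xi_t+\Big\langle\mathcal E+\sum_k\Delta_k,P\Big\rangle\\
&\le2\mu\operatorname{tr}N+\Xi_t+\mu\langle N,P\rangle .
\end{aligned}$$
Hence $\langle\mathcal E,P\rangle\le\mu\langle N,P\rangle\le2\mu\operatorname{tr}N+\Xi_t$. Substituting into (10) gives
$$W+\langle G^*,B\rangle\le\Gamma_t .$$
The first claim follows because $M^k\succeq I$ implies $W\ge\sum_k\operatorname{tr}Y_k$. The second follows because $0\preceq H_{t+1}\preceq B$. ∎

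### 4.3 Proofs of Theorems 1 and 2

Let $\eta=\gamma/16$, and let $\mathcal U$ be the set of rounds in which a step is taken. For $t\in\mathcal U$ we have
$$E_t=\eta\Big(\frac\gamma2H_t-y_tF_t\Big),\qquad\beta_t=\frac{\eta\gamma}4,\qquad-y_tp_t=|p_t| .$$

First, $E_t+2\beta_tH_t=\eta(\gamma H_t-y_tF_t)$. By Lemma 3,
$$\Gamma_t-\Gamma_{t-1}=2\eta(\gamma-y_t\rho_t)\langle G^*,H_t\rangle\le2\eta\ell_t\,\Gamma_{t-1}.$$
In the other rounds $\Gamma_t$ is unchanged. Therefore $r\le\kappa\exp(\frac\gamma8\sum_t\ell_t)$, and
$$\ln(1+r)\le\ln(1+\kappa)+\frac\gamma8\sum_t\ell_t. \tag{11}$$

Second, for $t\in\mathcal U$, Lemma 2 gives $\langle G_t,E_t\rangle\ge\eta(\frac\gamma2-\gamma\theta_t+|p_t|)$. Also $(|\alpha_t|+|\alpha'_t|)^2\le4\eta^2=\eta\gamma/4$. The summed inequality of Lemma 2 thus yields
$$\sum_{t\in\mathcal U}\Big(\frac\gamma4+|p_t|\Big)\le\gamma\sum_{t\in\mathcal U}\theta_t .$$
Applying Lemma 1 with $\beta_t=\gamma^2/64$, and then (11), we obtain
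$$\sum_{t\in\mathcal U}\Big(1+\frac{4|p_t|}\gamma\Big)\le\frac{4\cdot64\cdot36\,\mu d}{\gamma^2}\ln(1+r)\le\mathcal B . \tag{12}$$

For SMTRSL, $\mathcal U$ is the set of mistakes. This proves the first part of Theorem 1, and Proposition 1 gives the second.

For SMTRSL-Active, (12) holds for every outcome of the coin tosses. Given the past, the expected contribution of round $t$ to its left side is
$$m_t\,\frac{\delta}{\delta+|p_t|}\Big(1+\frac{4|p_t|}\gamma\Big)\ge m_t\min\Big(1,\frac{4\delta}\gamma\Big).$$
Taking expectations proves Theorem 2. ∎

### 4.4 Proof of Theorem 3

In (5) we have $0\le\omega\le1$ and $c_t\le\varepsilon\gamma/32$. Hence $|\alpha_t|+|\alpha_t'|\le3c_t\le\frac12$, and the lemmas apply.

Let $y_t^*=\operatorname{sign}(\rho_t)$, and let $\mathbb E_t$ denote expectation given the past and the current example. We have
$$\langle G^*,E_t\rangle=c_t(\omega\hat y_t-y_t)\Big(\rho_t+\frac\gamma2\hat y_t\Big)\langle G^*,H_t\rangle .$$
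Here $y_t^*(\rho_t+\frac\gamma2\hat y_t)\ge\gamma/2$, while $y_t^*\,\mathbb E_t[\omega\hat y_t-y_t]\le\omega-(1-2\nu)=-\varepsilon$. It follows that $\mathbb E_t\langle G^*,E_t\rangle\le-2\beta_t\langle G^*,H_t\rangle$, so $\mathbb E_t\Gamma_t\le\Gamma_{t-1}$. By Lemma 3, $\Gamma_t$ is nonnegative and grows by at most a constant factor per round, so it is integrable. Thus $\mathbb E\,r\le\kappa$, and Jensen's inequality gives $\mathbb E\ln(1+r)\le\ln(1+\kappa)$.

By Lemma 2, $0\le1-\langle G_t,H_t\rangle\le2\theta_t$. Consequently,
$$\langle G_t,E_t\rangle=c_t(\omega-y_t\hat y_t)\Big(|p_t|+\frac\gamma2\langle G_t,H_t\rangle\Big)\ge\tau(\omega-y_t\hat y_t)-2\gamma c_t\theta_t .$$
Now $\omega-y_t\hat y_t=2(m_t-\nu)-\varepsilon$ and $2\gamma c_t=8\beta_t/\varepsilon$. Also $9c_t^2\le\varepsilon\tau$. Lemmas 2 and 1 therefore give
$$2\tau\sum_t(m_t-\nu-\varepsilon)\le\frac8\varepsilon\sum_t\beta_t\theta_t\le\frac{288\,\mu d}{\varepsilon}\ln(1+r).$$
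Divide by $2\tau=\varepsilon\gamma^2/32$ and take expectations. ∎

### 4.5 Proof of Theorem 4

We use one standard fact. There is an absolute constant $c_0$ such that an $h\times h$ matrix with independent mean-zero entries in $[-1,1]$ has operator norm at most $c_0\sqrt h$ with probability at least $3/4$. This follows from the bound $O(\sqrt h)$ on the expected norm [Latała, 2005] and Markov's inequality. Set
$$h=\min\big(\lfloor1/(25\gamma^2)\rfloor,\lfloor d/2\rfloor\big),\qquad J=\big\lfloor\log_9\big(\kappa/(1+c_0)^4\big)\big\rfloor .$$
Then $h\ge1$. For $\kappa_0$ large enough, $J\ge1$ and $J=\Omega(\ln\kappa)$.

*One block.* Draw independent uniform matrices $\sigma_1,\dots,\sigma_J\in\{\pm1\}^{h\times h}$, and let $\Theta=\sum_j3^{-j}\sigma_j$. On $\mathbb R^h\times\mathbb R^h$ define the quadratic form
$$f(z,w)=9^J\big\|z+\Theta w/\sqrt h\big\|^2+\|w\|^2 .$$
For $j=1,\dots,J$ in order, and for all $i,l\in[h]$, present the triplet
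$$x=(0,\sqrt h\,e_i),\qquad x^1=(\bar z+3^{-j}\sqrt h\,e_l,\,0),\qquad x^2=(\bar z-3^{-j}\sqrt h\,e_l,\,0),$$
where $\bar z=\sum_{j'<j}3^{-j'}\sigma_{j'}e_i$.

The coordinates of $g=3^j(\Theta e_i-\bar z)$ have absolute values in $[\frac12,\frac32]$, and their signs are those of $\sigma_je_i$. We have
$$f(u)=9^{J-j}\|g-\sqrt h\,e_l\|^2+h,\qquad f(v)=9^{J-j}\|g+\sqrt h\,e_l\|^2+h .$$
Hence $f(v)-f(u)=4\sqrt h\,g_l\,9^{J-j}$ and $f(u)+f(v)\le8.5\,h\,9^{J-j}$. So the label is $(\sigma_j)_{li}$, and the relative margin is at least $1/(5\sqrt h)\ge\gamma$. Each label is a fair coin, independent of the current triplet and of everything before it. Any learner therefore makes $Jh^2/2$ mistakes in expectation.

Now condition on the event $\|\Theta\|\le c_0\sqrt h$. Its complement has probability at most $1/4$, and there are $Jh^2$ rounds. So the conditional expected number of mistakes is at least $Jh^2/4$. On this event, the map $(z,w)\mapsto(z+\Theta w/\sqrt h,\,w)$ and its inverse both have norm at most $1+c_0$. The form $(1+c_0)^2f$ therefore has its eigenvalues in $[1,\kappa]$.

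*One task.* Take the direct sum of $\lfloor d/(2h)\rfloor\ge d/(4h)$ independent conditioned blocks, with the identity on any remaining coordinates. Present the blocks one after another. The other blocks act as independent randomness of the learner, so the previous bound holds for each block. The task forces at least $Jhd/16$ expected mistakes.

*Many tasks.* If $\lambda<2$, give this one metric to all $K$ tasks and put $q=1$. Otherwise put $q=\lfloor\lambda\rfloor-1$, draw $M^1,\dots,M^q$ independently as above, and present these tasks in turn. Set $L_k=(M^k)^{1/2}$ for $k\le q$, and $L_k=L_0=\sqrt\kappa\,I$ for $k>q$. For $k\le q$ we have $0\preceq L_0-L_k\preceq\sqrt\kappa\,I$, so (1) holds.

In both cases $q\ge\lambda/3$, and the expected number of mistakes is at least $qJhd/16$. Some outcome of the random choices attains this average. ∎

## 5 Conclusion

Under a relative margin $\gamma\ge d^{-1/2}$, learning $K$ metrics online from triplets costs $\Theta(\lambda d\log\kappa/\gamma^2)$ mistakes, where $\lambda$ is the effective number of tasks. A polynomial-time algorithm attains this rate without being told the geometry in which the tasks are close. Two facts make this possible. Enlarging the learner's geometry never increases the LogDet divergence, and parallel sums let the tasks pool that geometry without any one of them distorting it.

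Three questions remain open. The first is the exact rate for $\gamma<d^{-1/2}$. The second is whether an efficient algorithm can avoid the factor $\mu d$ in the loss term of Theorem 1. The third is how far the worst direction in (1) can be replaced by an average over directions.

## References

[Alon et al., 2024] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. In *ICLR*, 2024. arXiv:2312.00379.

[Anderson and Duffin, 1969] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26, 1969.

[Bylander, 1994] T. Bylander. Learning linear threshold functions in the presence of classification noise. In *COLT*, 1994.

[Cavallanti et al., 2010] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Linear algorithms for online multitask classification. *JMLR*, 11, 2010.

[Cesa-Bianchi et al., 2005] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM J. Comput.*, 34, 2005.

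[Cesa-Bianchi et al., 2006] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 7, 2006.

[Cesa-Bianchi et al., 2022] N. Cesa-Bianchi, P. Laforgue, A. Paudice, and M. Pontil. Multitask online mirror descent. *TMLR*, 2022.

[Chandrasekaran et al., 2024] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024.

[Chechik et al., 2010] G. Chechik, V. Sharma, U. Shalit, and S. Bengio. Large scale online learning of image similarity through ranking. *JMLR*, 11, 2010.

[Chen et al., 2020] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.

[Christiano, 2014] P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

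[Davis et al., 2007] J. Davis, B. Kulis, P. Jain, S. Sra, and I. Dhillon. Information-theoretic metric learning. In *ICML*, 2007.

[Dunagan and Vempala, 2008] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*, 114, 2008.

[Hao et al., 2017] S. Hao, P. Zhao, Y. Liu, S. C. H. Hoi, and C. Miao. Online multitask relative similarity learning. In *IJCAI*, 2017.

[Herbster et al., 2020] M. Herbster, S. Pasteris, and L. Tse. Online matrix completion with side information. In *NeurIPS*, 2020.

[Jain et al., 2008] P. Jain, B. Kulis, I. Dhillon, and K. Grauman. Online metric learning and fast similarity search. In *NIPS*, 2008.

[Kim, 2026] S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126, 2026.

[Latała, 2005] R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 133, 2005.

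[Littlestone and Warmuth, 1994] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Inform. Comput.*, 108, 1994.

[Liu et al., 2020] Y. Liu, K. Moridomi, K. Hatano, and E. Takimoto. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632, 2020.

[Maass and Turán, 1994] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1. MIT Press, 1994.

[Parameswaran and Weinberger, 2010] S. Parameswaran and K. Weinberger. Large margin multi-task metric learning. In *NIPS*, 2010.

[Sato and Yamada, 1995] A. Sato and K. Yamada. Generalized learning vector quantization. In *NIPS*, 1995.

[Shalev-Shwartz et al., 2004] S. Shalev-Shwartz, Y. Singer, and A. Ng. Online and batch learning of pseudo-metrics. In *ICML*, 2004.

[Tyler, 1987] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 15, 1987.
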